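# Crowdsourced Exploration Is Eventually First Best

Claude

*Autonomous unpublished manuscript*

A platform that recommends service providers to self-interested consumers generally cannot explore as a planner would. Papanastasiou, Bimpikis and Savva (2018) describe its best policy as the solution of an infinite linear program, with incentive constraints in every period. We show that in their model (independent Beta priors, Bernoulli outcomes, discount factor $\delta$), incentives distort only an initial phase. With two providers, every optimal incentive-compatible policy recommends a provider of highest Gittins index, with probability one, in all periods after $C\log\frac{e}{1-\delta}$, where $C$ depends only on the priors. The logarithmic order is necessary for an explicit class of priors. With any fixed number of providers, the conclusion holds after $C\log^2\frac{e}{1-\delta}$ periods. The infinite program is therefore exactly equivalent to a finite one, whose coefficients come from the centralized problem. For two providers, the finite program has $O(\log^4\frac{e}{1-\delta})$ variables.

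*Key words:* Bayesian social learning, incentivized exploration, information provision, Gittins index

## 1. Introduction

Review platforms learn about service providers through the choices of their users. A user wants good service today, whereas the platform also values what her experience will teach later users. The platform can narrow this conflict by issuing recommendations and withholding the evidence behind them, but each recommendation must be one that the user is willing to follow.

Papanastasiou, Bimpikis and Savva (2018), henceforth PBS, formulate this problem as a decentralized multi-armed bandit. When both providers are of unknown quality, the Gittins index policy need not be incentive compatible. Their general solution (Proposition 4) is a linear program with infinitely many variables and constraints, and their test for first best (Proposition 3) involves every period of an infinite horizon. These results leave open how long incentives distort the optimal policy. With noisy outcomes, no provider's quality is ever known for certain, so the distortion could conceivably last forever.

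We show that it ends by a deterministic date. Write $L=\log\frac{e}{1-\delta}$. For two providers, every optimal policy is *exactly* a Gittins index policy after $O(L)$ periods, and all later incentive constraints are slack. This is a vanishing fraction of the effective horizon $1/(1-\delta)$. We then show that the order $L$ is sharp: for a class of priors that includes Example 2 of PBS, no incentive-compatible policy can adopt the index rule for good in fewer than $cL$ periods when $\delta$ is near one.

For any fixed number of providers we obtain the bound $O(L^2)$. In both cases, the designer's problem reduces without approximation to a finite linear program. All constants depend on the priors and may be large.

## 2. Related Literature

Exactly optimal recommendation policies are known in settings with simpler learning. Kremer et al. (2014) solve the case of two actions with deterministic rewards. Cohen and Mansour (2019) allow many actions with deterministic rewards of restricted support. Che and Hörner (2018) study a single product with conclusive news, and Lyu (working paper) a single product of binary quality with general signals. PBS solve the case in which one of two providers is known. The idea of a constrained initial phase followed by unconstrained behavior comes from this literature. To our knowledge, it has not been established for several unknown providers with noisy outcomes.

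A second stream allows noisy rewards and bounds regret. Mansour et al. (2020) hide exploration among exploitation, a device that we use in our comparison policies. Sellke and Slivkins (2021) prove that Thompson sampling is incentive compatible after a warm start, so that incentives add only a prior-dependent amount to its regret. Recent work relaxes the informational assumptions (Chakarov et al. 2026, Ramalingam et al. 2026). These papers construct good policies, whereas we determine what every optimal policy does after a short time.

Our tools come from the centralized problem. Lemma 2 is the calculation behind Whittle's (1980) proof of the index theorem. Our lower bound builds on Kelly's (1981) observation that a very patient planner uses the arm with the fewest failures. The link between indices and posterior tails appears, for Gaussian arms, in Russo (2021). Fudenberg and He (2026) convert Bayesian loss bounds into bounds on the mistakes of an unconstrained learner, much as our Lemma 5 does for a constrained one.

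## 3. Model Description

There are $K\ge2$ providers. Their qualities $p_i$ are independent, with $Beta(s_1^i,f_1^i)$ priors whose parameters are positive integers. In each period $t=1,2,\dots$, one consumer uses a provider $y_t$ and receives a reward of one with probability $p_{y_t}$, and zero otherwise. The state $x_t$ lists the current posterior parameters $(s^i,f^i)$, and $r_i=s^i/(s^i+f^i)$ is the posterior mean.

The designer observes all outcomes and commits to a messaging policy $g$. Each consumer knows the priors, the policy and her period, but observes only her message. The designer maximizes
$$\pi(g)=E\sum_{t\ge1}\delta^{t-1}p_{y_t},\qquad \delta\in(0,1).$$
Throughout, $\varepsilon=1-\delta$, $H=1/\varepsilon$ and $L=1+\log H$.

## 4. Analysis Preliminaries

**Incentive-compatible recommendation policies.** By the revelation argument in Lemma 1 of PBS, it suffices to consider recommendations that consumers follow. Define the *slack* in period $t$ as
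$$I_t(g)=\min_{i\ne j}E\big[(p_i-p_j)\mathbf 1\{y_t=i\}\big].$$
A policy is an *incentive-compatible recommendation policy* (ICRP) if $I_t(g)\ge0$ for all $t$.

We allow randomization and dependence on the whole history. This does not change the problem, since the state-dependent policy with probabilities $P(y_t=i\mid x_t)$ induces the same law of $(x_t,y_t)$ in each period. Always recommending the highest posterior mean is an ICRP, and an optimal ICRP exists by compactness.

**First best.** Let $V(x)$ be the centralized optimal value, $\pi^*=V(x_1)$, and $G_i$ the Gittins index of provider $i$. An *index policy* always uses a provider of highest index, with arbitrary tie-breaking. The *inefficiency* of using $i$ in state $x$ is
$$\Delta(x,i)=V(x)-r_i-\delta E[V(x')\mid x,i],$$
where $x'$ is the next state. It vanishes exactly when $G_i$ is maximal (Lemma 2). With $\Delta_t=\Delta(x_t,y_t)$, telescoping gives
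$$\pi^*-\pi(g)=\sum_{t\ge1}\delta^{t-1}E\Delta_t. \tag{1}$$

Let $g[\sigma]$ denote a policy that follows $g$ before period $\sigma$ and an index policy from then on. We say that $g$ *settles by* $\sigma$ if it is itself of this form, almost surely.

**Lemma 1.** *Let $g$ be an optimal ICRP. Suppose that $I_t(g)>0$ for $\sigma\le t<\sigma+M$, and $I_t(g[\sigma])\ge0$ for $t\ge\sigma+M$. Then $g$ settles by $\sigma$.*

All proofs are in the Appendix. The lemma says that one slack stretch, long enough for the index policy to catch up on postponed exploration, ends the distortion permanently.

## 5. Two Providers

We begin with the setting of PBS, with providers $A$ and $B$.

**Proposition 1.** *Let $K=2$. There are $C,\gamma>0$, depending only on the priors, such that for every $\delta\in(0,1)$, every optimal ICRP $g$ settles by period $\lceil CL\rceil$ and satisfies $I_t(g)\ge\gamma$ for all $t\ge CL$.*

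The proof measures postponed exploration by the posterior probability that the less-used provider's quality exceeds the other provider's index. The designer can drive this probability down geometrically while keeping all recommendations credible. An optimal policy must do about as well, so the probability falls to order $\varepsilon L$ within $O(L)$ periods. A slack stretch of constant length then suffices for Lemma 1.

The logarithm cannot be removed. Let $q_i=1-p_i$ and
$$\kappa=E\Big[(q_A-q_B)\frac{q_A}{q_A+q_B}\Big].$$

**Proposition 2.** *Let $K=2$ and $\kappa<0$. There is $c>0$ such that, for all $\delta$ sufficiently close to one, no ICRP settles by a period earlier than $cL$.*

Early on, a patient index policy approximately equalizes failures, and so sends a fraction $q_A/(q_A+q_B)$ of consumers to $B$. When $\kappa<0$, these consumers would on average prefer $A$.

**Example 1.** Take the priors $Beta(10,2)$ for $A$ and $Beta(2,2)$ for $B$, as in Example 2 of PBS. Then $Eq_A=1/6$ and $E[1/q_B]=3$, and the size-biased law of $q_A$ has mean $3/13$. By Jensen's inequality under that law,
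$$\kappa=Eq_A-2E\Big[\frac{q_A}{1+q_A/q_B}\Big]\le\frac16\Big(1-\frac{2}{1+9/13}\Big)=-\frac1{33}.$$
Thus optimal policies take $\Theta(L)$ periods to settle as $\delta\to1$.

## 6. General Case

**Proposition 3.** *Let $K\ge2$. There are $C,\gamma>0$, depending only on $K$ and the priors, such that for every $\delta\in(0,1)$, every optimal ICRP $g$ settles by period $\lceil CL^2\rceil$. Moreover, $I_t(g)\ge\gamma$ for all $t\ge CL^2$, and $I_t(g)<\gamma$ in at most $CL$ periods.*

We can now replace the infinite program of PBS. Let $\bar T$ be the settling bound of Proposition 1 if $K=2$, and that of Proposition 3 otherwise. Let $X_t$ be the set of states reachable in period $t$, and $\mathcal P_{xiz}$ the transition probabilities. In the program below, $\rho(x,i)$ is the probability of reaching $x$ and recommending $i$.

**Proposition 4.** *Consider the finite linear program*
$$\begin{aligned}
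\min_{\rho\ge0}\ &\sum_{t\le\bar T}\delta^{t-1}\sum_{x\in X_t}\sum_i\rho(x,i)\Delta(x,i)\\
\text{s.t. }&\sum_{x\in X_t}\rho(x,i)[r_i(x)-r_j(x)]\ge0, && i\ne j,\ t\le\bar T,\\
&\sum_i\rho(z,i)=\sum_{x\in X_{t-1}}\sum_i\rho(x,i)\mathcal P_{xiz}, && z\in X_t,\ 2\le t\le\bar T,\\
&\sum_i\rho(x_1,i)=1.
\end{aligned}$$
*Any optimal solution, followed by any index policy, is an optimal ICRP. Conversely, every optimal ICRP induces an optimal solution. In particular, first best is achievable if and only if some index policy is incentive compatible in the first $\bar T$ periods.*

The program has $O(\bar T^{2K})$ variables, which is $O(L^4)$ for two providers. Its objective coefficients depend only on the centralized value function. We take these as inputs and do not claim a closed form for them.

## 7. Conclusion

In the Beta–Bernoulli model, an optimal platform departs from the planner's rule only during an initial phase. With two providers, the worst-case length of this phase is logarithmic in the effective horizon. For three or more providers, we do not know whether the squared logarithm in Proposition 3 can be reduced to a logarithm. The best dependence of the constants on the priors also remains open.

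## Appendix

### A. Supporting Results

We draw each provider's sequence of outcomes in advance and run all policies on the same sequences. A provider's *count* is its number of uses so far. We write $r_i(n)$ and $G_i(n)$ for its mean and index at count $n$. The prior densities are bounded by some constant $\mu$. Unnumbered constants $C,c>0$ may change from line to line and never depend on $\delta$.

For a provider in state $(s,f)$, let $\nu=s+f$ and
$$Q(\lambda)=P(p>\lambda),\qquad h(\lambda)=E(p-\lambda)^+.$$
Let $G^+$ and $G^-$ be its indices after one more success and failure, respectively. Let $\phi(\lambda)$ be the best expected discounted net payoff from using it at a fee of $\lambda$ per use, with the option to stop at any time, including at once. It is optimal to stop when the index first falls to $\lambda$ or below. Let $D(\lambda)$ be the expected discounted number of uses under this rule.

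We use the following standard facts (Whittle 1980, Gittins et al. 2011; for (F2), see Lemma 5 of PBS).

- **(F1)** $r\le G<1$, and $\phi(\lambda)>0$ if and only if $G>\lambda$. The function $D$ is nonincreasing, $\phi(\lambda)=\int_\lambda^1D$, and $\phi(0)=Hr$. At fee $G$, some rule with at least one use breaks even.
- **(F2)** $G^-<G<G^+$.
- **(F3)** $V(x)=H\int_0^1\big[1-\prod_j(1-\varepsilon D_j(\lambda))\big]d\lambda$.

**Lemma 2.** *Let $\Psi_i=1-\prod_{j\ne i}(1-\varepsilon D_j)$. Then*
$$\varepsilon V(x)-G_i\le\int_{G_i}^1\Psi_i\le\Delta(x,i)\le\Psi_i(G_i)\le1,\qquad \Delta(x,i)\ge(G_i-r_i)\Psi_i(G_i^+).$$
*Moreover, $\Delta(x,i)=0$ if and only if $G_i$ is maximal.*

*Proof.* Let $\tilde D_i$ be the expectation of $D_i$ after one more use of $i$, and put $\omega=1+\delta\tilde D_i-D_i$. Then $\omega=0$ below $G_i$, $\omega\ge1$ above $G_i$, and $\omega=1$ above $G_i^+$. Also $\int_0^1\omega=1+\delta Hr_i-Hr_i=1-r_i$.

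By (F3), $V=\int_0^1[H\Psi_i+(1-\Psi_i)D_i]$. Using $i$ does not change $\Psi_i$, so
$$\Delta(x,i)=\int_0^1\Psi_i-r_i+\int_0^1(1-\Psi_i)(1-\omega)=\int_{G_i}^1\omega\Psi_i.$$
The bounds on $\Delta$ follow because $\Psi_i$ is nonincreasing and $\int_{G_i}^{G_i^+}\omega=G_i^+-r_i$. The leftmost inequality holds because the integrand of (F3) is at most one and equals $\Psi_i$ above $G_i$. Finally, $\Psi_i(\lambda)>0$ exactly when $\lambda<\max_{j\ne i}G_j$. ∎

**Proof of Lemma 1.** At the outset, select $g[\sigma]$ with a small positive probability and $g$ otherwise. This mixture is an ICRP. Both components satisfy the constraints outside $[\sigma,\sigma+M)$, and $g$ has positive slack in the finitely many periods inside. Optimality gives $\pi(g)\ge\pi(g[\sigma])$. By (1), $E\Delta_t=0$ under $g$ for all $t\ge\sigma$, and Lemma 2 applies. ∎

**Lemma 3.** *The following hold for every provider and $\lambda\in(0,1)$.*

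*(i) The hazard rate $-Q'/Q$ is at most $\nu/(1-\lambda)$. Consequently, for $z\ge0$,*
$$Q(\lambda-z)\le Q(\lambda)e^{\nu z/(1-\lambda)},\qquad h(\lambda)\ge\frac{(1-\lambda)Q(\lambda)}{\nu+1}.$$
*For $\lambda>r$ the hazard rate is at least $4\nu(\lambda-r)$. Consequently,*
$$Q(\lambda)\le e^{-2\nu(\lambda-r)^2},\qquad h(\lambda)\le\frac{Q(\lambda)}{4\nu(\lambda-r)}.$$
*For all $\lambda$, we also have $(1-\lambda)^\nu\le Q(\lambda)\le2^\nu(1-\lambda)^f$ and*
$$Q(\lambda)\ge\frac r{\nu+1}\exp\Big(-\frac{\nu(\lambda-r)^2}{\lambda(1-\lambda)}\Big).$$

*(ii) $\phi\le Hh$ and $G-r\le Hh(G)$. For $\eta\in(0,1)$, we have $G\le r+\eta$ once the count reaches $N(\eta)=\lceil\log(H/\eta)/(2\eta^2)\rceil$.*

*(iii) For $\delta$ near one, $h(\lambda)\ge\varepsilon^{1/5}$ implies $\phi(\lambda)\ge Hh(\lambda)/2$. Also, $\varepsilon V(x)\ge E[\max_ip_i\mid x]-o(1)$ as $\delta\to1$, uniformly in $x$.*

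*(iv) If $\lambda>r$, one use multiplies each of $\sqrt{Q(\lambda)}$ and $\sqrt{h(\lambda)}$ in expectation by at most $1-(\lambda-r)^2/2$.*

*(v) Let $J_i(n)=[G_i^-,G_i^+]$, evaluated at count $n$. Then $E|J_i(n)|\le\mu/(n+1)$ and $P(\lambda\in J_i(n))\le2\mu/(n+1)$.*

*Proof.* (i) We have $Q(\lambda)=\sum_{k<s}b_k$, where $b_k=\binom{\nu-1}k\lambda^k(1-\lambda)^{\nu-1-k}$. The density at $\lambda$ is $fb_{s-1}/(1-\lambda)$, which gives the upper hazard bound. For $k<s$,
$$\frac{b_{k-1}}{b_k}\le\frac{r(1-\lambda)}{(1-r)\lambda}.$$
Summing a geometric series gives the lower hazard bound $\nu(\lambda-r)/(\lambda(1-\lambda))$. The consequences follow by integration.

The next two bounds are immediate from the sum. For the last, $b_{s-1}\ge r\binom\nu s\lambda^s(1-\lambda)^f\ge re^{-\nu\,\mathrm{KL}(r\|\lambda)}/(\nu+1)$, and $\mathrm{KL}(r\|\lambda)\le(\lambda-r)^2/(\lambda(1-\lambda))$.

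(ii) Knowing $p$ can only help, so $\phi\le Hh$. Similarly, the break-even rule gives $0\le r-G+\delta Hh(G)$. If $G-r>\eta$, then (i) gives $\eta<He^{-2\nu\eta^2}$, so $\nu<N(\eta)$.

(iii) Use the provider $m=\lceil\varepsilon^{-1/2}\rceil$ times, and continue forever if its posterior mean exceeds $\lambda$. That mean is within $m^{-1/2}$ of $p$ in expectation. Hence $\phi(\lambda)\ge-m+\delta^mH(h(\lambda)-m^{-1/2})$, which gives the first claim. For the second, use every provider $m$ times and then keep the one with the highest mean.

(iv) Let $\bar p\ge\lambda$ be the mean of $p$ under the posterior reweighted by $\mathbf 1\{p>\lambda\}$, or by $(p-\lambda)^+$. By Bayes' rule, the factor in question is
$$\sqrt{r\bar p}+\sqrt{(1-r)(1-\bar p)}\le\sqrt{1-(\bar p-r)^2}.$$

(v) Each number of successes in $n$ uses has probability at most $\mu/(n+1)$. By (F2), the corresponding intervals $J_i(n)$ are nondegenerate and consecutive in $[0,1]$, sharing only endpoints. ∎

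Call $\max_ir_i-r_{y_t}$ the *sacrifice* in period $t$, and let $z_t$ be its expectation. A *mistake* is the use of a provider that does not have the highest true quality. Put
$$\gamma_t=\min_iE\Big(r_i(x_t)-\max_{j\ne i}r_j(x_t)\Big)^+,\qquad\gamma_*=\min_iE\Big(p_i-\max_{j\ne i}p_j\Big)^+>0.$$

**Lemma 4.** *(i) Under any policy, $\gamma_t$ is nondecreasing, $I_t\ge\gamma_t-z_t$, and $I_t\ge\gamma_*-P(\text{mistake at }t)$.*

*(ii) There is $\gamma_0>0$ such that for every $Z\ge0$ there is a period $T_0$ with the following property: any policy with $\sum_tz_t\le Z$ has $\gamma_{T_0}\ge\gamma_0$.*

*Proof.* (i) Posterior means form a martingale, so monotonicity follows from convexity. For any vector $v$, any choice $y$ and any $j\ne i$,
$$(v_i-v_j)\mathbf 1\{y=i\}\ge\Big(v_i-\max_{k\ne i}v_k\Big)^+-\Big(\max_kv_k-v_y\Big).$$
Apply this to the posterior means and to the qualities.

(ii) Let $\underline r$ and $\bar r$ be the smallest and largest prior means, and fix $i$. Choose $m$ so that $m$ successes raise $r_i$ above $1-(1-\bar r)/4$, and $m$ failures lower every other mean below $\underline r/4$. Let $E_i$ be the event that the outcome sequences begin in this way, and that at all later counts $r_i\ge(1+\bar r)/2$ and $r_j\le\underline r/2$ for $j\ne i$. The maximal inequality for nonnegative martingales gives $P(E_i)>0$.

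On $E_i$, provider $i$ leads by at least $(1-\bar r)/2$ once its count reaches $m$. If this has not happened by $T_0$, then at least $T_0-1-Km$ uses have each sacrificed $\underline r/2$ or more. For large $T_0$, Markov's inequality bounds the probability of this by $P(E_i)/2$. Take $\gamma_0=\min_iP(E_i)(1-\bar r)/4$. ∎

**Lemma 5.** *Let $g$ be an optimal ICRP.*

*(i) $\pi^*-\pi(g)\le C_0L$ for a constant $C_0$.*

*(ii) For every $\eta\in(0,1)$ and $\delta$ near one, there is an integer $W\le C(\eta)L$ such that, for every $\sigma\le H/2$, the policy $g[\sigma]$ makes at most $W$ mistakes in total with probability at least $1-\eta$. Consequently, at most $W/\eta$ periods before $\lfloor H/2\rfloor$ have mistake probability above $2\eta$ under $g$.*

*Proof.* (i) Recommend the highest posterior mean until the period $T_0$ given by Lemma 4(ii) for $Z=0$. Let $x=x_{T_0}$, and draw $U$ uniformly from $\{0,\dots,M-1\}$. For $U$ periods, recommend the provider of highest mean at $x$ and discard the outcomes. Then run an index policy from $x$.

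The waiting periods have slack at least $\gamma_0$. By Lemma 3(ii), the index policy sacrifices more than $\gamma_0/2$ at most $KN(\gamma_0/2)$ times. Averaging Lemma 4(i) over $U$, every period from $T_0$ on has slack at least $\gamma_0/2-KN(\gamma_0/2)/M$. This is nonnegative for some $M=O(L)$. Since $\Delta\le1$ and $(1-\delta^U)V\le U$, this ICRP loses at most $T_0+M$.

(ii) Choose $\zeta_0>0$ so that, with probability at least $1-\eta/3$, the best quality exceeds all others by $\zeta_0$. Let $F_k=\{p_k\le\max_ip_i-\zeta_0\}$. By optional stopping, the probability that $F_k$ occurs and that its posterior probability ever falls to $\eta/(3K)$ or below is at most $\eta/(3K)$.

Hence, with probability at least $1-2\eta/3$, every mistaken use of a provider $k$ occurs in a state with
$$E[\max_ip_i-p_k\mid x]\ge3\zeta,\qquad\zeta:=\zeta_0\eta/(9K).$$
If the count of $k$ is at least $N(\zeta)$, Lemmas 2 and 3(ii)–(iii) give $\Delta\ge\zeta$.

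Since $\delta^{t-1}\ge1/2$ for $t\le H/2$, part (i) and (1) bound the expected number of uses with $\Delta\ge\zeta$ under $g[\sigma]$ by $2C_0L/\zeta$. Markov's inequality now gives the claim with $W=KN(\zeta)+\lceil6C_0L/(\zeta\eta)\rceil$. For the last statement, take $\sigma=\lfloor H/2\rfloor$ and sum the mistake probabilities on the event of at most $W$ mistakes. ∎

The next lemma allows us to assume elsewhere that $\delta$ is near one.

**Lemma 6.** *For every $\delta_0<1$ there is $T$ such that, for all $\delta\le\delta_0$, every optimal ICRP settles by $T$ and has slack at least $\gamma_0/2$ from $T$ on.*

*Proof.* Let $g$ be optimal and $m_t=E\max_ir_i(x_t)$, which is nondecreasing. Following $g$ before period $u$, and then keeping forever the provider of highest mean at $x_u$, is an ICRP. Optimality gives $\sum_{k\ge0}\delta^k(m_{u+k}-z_{u+k})\ge Hm_u$. Hence $z_u\le\sum_{k\ge1}\delta^k(m_{u+k}-m_u)$. Summing over $u$,
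$$\sum_uz_u\le\sum_kk\delta^k\le Z:=(1-\delta_0)^{-2}.$$
Take $T_0$ from Lemma 4(ii).

Let $\eta=\gamma_0/4$, and let $N_0$ be the value of $N(\eta)$ at $\delta_0$. Choose $\zeta$ with $2\zeta\mu K^2N_0\le\eta/2$. By Lemma 3(ii) and the strong law, there is $N_1>N_0$, independent of $\delta\le\delta_0$, such that with probability at least $1-\eta/2$ we have $|G_i(n)-p_i|\le\zeta$ for all $i$ and $n\ge N_1$. Put $M=KN_1+1$.

Suppose that $g[\sigma]$ uses, in a period $t\ge\sigma+M$, a provider $j$ with count below $N_0$. In one of the preceding $M$ periods, some $i\ne j$ was used with count $n\ge N_1$. Let $m<N_0$ be the count of $j$ at that time. Comparing indices at that time and at the next use of $j$ gives
$$G_i(n)\ge G_j(m)\ge G_i(n')\quad\text{for some }n'>n.$$
Outside the exceptional event, $|G_j(m)-p_i|\le\zeta$. Since $G_j(m)$ is independent of $p_i$, a union bound shows that such a use at $t$ has probability at most $\eta$.

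Any other use by an index policy sacrifices at most $\eta$. Thus $z_t\le2\eta$ under $g[\sigma]$, and $I_t(g[\sigma])\ge\gamma_0/2$ whenever $\sigma\ge T_0$ and $t\ge\sigma+M$.

Under $g$, at most $2Z/\gamma_0$ periods have $z_t\ge\gamma_0/2$. One of the first $\lfloor2Z/\gamma_0\rfloor+1$ blocks of length $M$ after $T_0$ therefore has positive slack throughout. Apply Lemma 1 at its start $\sigma$. Then $g$ is itself of the form $g[\sigma]$, so the slack bound applies to it. ∎

For two providers we need estimates accurate up to constant factors. Fix $a\in(0,1/8)$ and $\Gamma\ge1$. Call a provider's state *regular for* $\lambda$ if
$$\nu\le\Gamma L\quad\text{and}\quad r+a\le\lambda\le1-a.$$
Put $\chi=1-a^2/2$.

**Lemma 7.** *There are constants $C_1\ge1\ge c_1>0$ such that, for $\delta$ near one and every state regular for $\lambda$:*

*(i) $\varepsilon D(\lambda)\le CQ(\lambda)$.*

*(ii) If $Q(\lambda)\ge C_1\varepsilon L$, then $\varepsilon D(\lambda)\ge cQ(\lambda)$, and hence $G>\lambda$.*

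*(iii) If $G\ge\lambda$, then $Q(\lambda)\ge c_1\varepsilon L$.*

*(iv) If $Q(\lambda)\le C'\varepsilon L$, the probability that the next $k$ uses keep the state regular for $\lambda$ and end with $G\ge\lambda$ is at most $(C'/c_1)^{1/2}\chi^k$.*

*All constants depend only on $a$ and $\Gamma$.*

*Proof.* (i) With $z=a/(2\nu)$, we have $D(\lambda)\le\phi(\lambda-z)/z\le Hh(\lambda-z)/z$. By Lemma 3(i), this is at most $e^{1/2}HQ(\lambda)/a^2$.

(ii) We first prove that
$$\phi(\lambda)\ge Hh(\lambda)/4-C. \tag{2}$$
By Lemma 3(iii), we may assume $h(\lambda)<\varepsilon^{1/5}$. Since $h(\lambda)\ge a^{\nu+1}/(\nu+1)$, this forces $\nu\ge cL$.

Let $r_k$ and $h_k$ be the posterior mean and the value of $h(\lambda)$ after $k$ further uses. The maximal inequality, applied to the conditional expectations of $(p-r-a/4)^+$, gives
$$P\Big(\sup_kr_k>\lambda-\frac a2\Big)\le\frac4a\,e^{-\nu a^2/8}\le\varepsilon^\alpha$$
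for a constant $\alpha\in(0,1/2]$. Put $m=\lceil\varepsilon^{-\alpha}\rceil$. Consider the rule that stops as soon as $h_k<h_0/2$ for some $k\le m$, and otherwise continues forever after the $m$th use if and only if $r_m>\lambda$.

While $r_k\le\lambda-a/2$, Lemma 3(iv) contracts $\sqrt{h_k}$ by the factor $1-a^2/8$. The expected number of uses among the first $m$ is therefore at most
$$\sum_{k\ge0}\sqrt2\,(1-a^2/8)^k+m\varepsilon^\alpha\le C.$$
Optional stopping gives $E[(p-\lambda)^+;\text{ stopped early}]\le h_0/2$. Conditional on $p$, we have $E|r_m-p|\le\nu/m+m^{-1/2}$. The payoff after the $m$th use is thus at least
$$\delta^mH\big[h_0/2-Q(\lambda)(\nu/m+m^{-1/2})\big].$$
Since $Q(\lambda)\le(\nu+1)h_0/a$ and $\nu\le\Gamma L$, this is at least $Hh_0/4$ for $\delta$ near one. This proves (2).

Now let $Q(\lambda)\ge C_1\varepsilon L$. Then $Hh(\lambda)\ge aC_1/(2\Gamma)$, so for large $C_1$, (2) gives $\phi(\lambda)\ge Hh(\lambda)/8$. With $z=1/(a\nu)$, the lower hazard bound gives $h(\lambda+z)\le e^{-4}h(\lambda)$. Therefore
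$$D(\lambda)\ge\frac{\phi(\lambda)-\phi(\lambda+z)}z\ge\frac{a\nu Hh(\lambda)}{16}\ge\frac{a^2HQ(\lambda)}{32}.$$

(iii) Lemma 3(ii) gives $Hh(\lambda)\ge Hh(G)\ge a$. By Lemma 3(i), $HQ(\lambda)\ge\max\{4a^2\nu,\,Ha^\nu\}\ge c_1L$.

(iv) By Lemma 3(iv), the process $\chi^{-k}\sqrt{Q(\lambda)}$, set to zero once regularity fails, is a supermartingale. Combine (iii) with Markov's inequality. ∎

### B. Proofs

**Proof of Proposition 1.** By Lemma 6, we may take $\delta$ near one. Let $g$ be optimal, $\eta=\gamma_*/20$, and $T=\lceil RL\rceil$. The constant $R$ will be chosen large. All other constants are independent of $R$, and the threshold for $\delta$ is chosen after $R$. Write $b$ and $w$ for the truly better and worse provider.

*Step 1: A typical event.* Choose $a\in(0,1/8)$ and $n_0$ so that, with probability at least $1-\eta$,
$$p_w+4a\le p_b\le1-4a,\qquad|r_i(n)-p_i|\le a\ \text{ for both }i\text{ and all }n\ge n_0. \tag{3}$$
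Take $W=O(L)$ from Lemma 5(ii), enlarged so that $W\ge N(a)\ge n_0$. Choose $\Gamma$ so that any count up to $W$ gives $\nu\le\Gamma L$.

Suppose that (3) holds and $b$ has count at least $N(a)$. Then $G_b\in[p_b-a,\,p_b+2a]$. At counts in $[n_0,W]$, the state of $w$ is regular for every level in this interval. At counts of at least $N(a)$, we have $G_w<G_b$.

If instead $w$ has count below $n_0$, Lemmas 2 and 3(iii) give
$$\Delta(x,b)\ge\varepsilon\phi_w(1-2a)\ge c.$$
By Lemma 5(i) and Markov's inequality, the probability of more than $CL$ such uses of $b$ before $H/2$ is at most $\eta$.

Thus, for large $R$, there is an event $\mathcal E$ of probability at least $1-3\eta$ on which:

- (3) holds;
- $g$ makes at most $W$ mistakes before $\lfloor H/2\rfloor$;
- $w$ has count at least $n_0$ by period $T$.

Call the provider with the larger count the *leader*. On $\mathcal E$, throughout $[T,2T]$, the leader is $b$ and its count lies in $[T/2,2T]$.

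*Step 2: The index policy rarely errs at a given date.* Consider any policy that follows $g$ until some period in $[T,2T]$, afterwards uses $w$ on $\mathcal E$ only when its index is maximal, and eventually hands over to an index policy. On $\mathcal E$, the count of $w$ then stays in $[n_0,W]$. Call a mistake *fresh* if the index policy has already used $b$ since taking over. We claim that, for large $R$ and all $t\ge T$,
$$P(\mathcal E,\text{ fresh mistake at }t)\le CL/t\le\eta. \tag{4}$$

For a provider $j$ and a count $m$, let $\Lambda_j(m)$ consist of $G_j(m)$ and of those $G_j(m-k)$, $1\le k\le m$, for which both of the following hold:

- $G_j(m)>G_j(m-k)$;
- the states at counts $m-k,\dots,m$ are all regular for $G_j(m-k)$.

This set depends only on the outcomes of $j$. A state regular for its own index $G$ has $Q(G)<C_1\varepsilon L$, by Lemma 7(ii). Lemma 7(iv) therefore bounds the expected size of $\Lambda_j(m)$ by a constant.

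Suppose a fresh mistake occurs at $t$ on $\mathcal E$, with $w$ at count $m$. The last use of $b$ occurred at count $n=t-2-m$, when $w$ had some count $m-k$. The index rule gives
$$G_b(n)\ge G_w(m-k)\ge G_b(n+1),\qquad G_w(m)\ge G_b(n+1).$$
Both $G_b(n)$ and $G_b(n+1)$ lie in $J_b(n)$. If $G_w(m)\le G_w(m-k)$, then $G_w(m)\in J_b(n)$. Otherwise $G_w(m-k)\in J_b(n)\cap\Lambda_w(m)$.

In either case, $J_i(t-2-m)$ meets $\Lambda_j(m)$ for some $i\ne j$ and $m\le W$. Independence, Lemma 3(v) and a union bound give (4).

*Step 3: Good periods.* Let $C_2=C_1e^{\Gamma/a}$. Choose $\xi\in(0,1)$, an integer $M$, and $\beta$ so that
$$\xi\sum_{k\ge0}(C_1/c_1)^{1/2}\chi^k\le\eta,\qquad(C_2/c_1)^{1/2}\chi^M\le\eta,\qquad\beta=\frac{\xi a^3}{2\Gamma}.$$
Call a count $n$ *smooth* for provider $i$ if
$$\sum_{l=n}^{n+k-1}|J_i(l)|\le\beta k/L\qquad\text{for all }1\le k\le T.$$
Scanning from left to right, we can cover the nonsmooth counts in $[T/2,2T]$ by disjoint intervals that violate this inequality. Their number is therefore at most $(L/\beta)\sum_{T/2\le l\le3T}|J_i(l)|$. By Lemma 3(v), this has expectation at most $5\mu L/\beta$.

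Call $t\in[T,2T]$ *good* if, under $g$:

- each of the periods $t,\dots,t+M$ has mistake probability at most $2\eta$;
- $P(\mathcal E,\text{ the count of }b\text{ at }t\text{ is not smooth})\le\eta$.

By Lemma 5(ii), the first condition excludes at most $(M+1)W/\eta$ periods. On $\mathcal E$, the count of $b$ advances in all but $W$ periods, so the second excludes at most $(W+10\mu L/\beta)/\eta$. Hence all but $CL$ periods in $[T,2T]$ are good.

Let $Y_t=Q_j(G_i)$ in state $x_t$ under $g$, where $i$ is the leader and $j$ the other provider. Let $\theta_t$ be the least number with $P(Y_t>\theta_t)\le7\eta$. Then $0<\theta_t\le1$ and $P(Y_t\ge\theta_t)\ge7\eta$.

*Step 4: An upper bound on the remaining inefficiency.* We claim that, for every good $u$, the policy $g$ satisfies
$$\sum_{t\ge u}\delta^{t-u}E\Delta_t\le C\theta_u. \tag{5}$$

Define $g'$ to follow $g$ before $u$. Let $i$ be the leader at $u$ and $j$ the other provider. In period $u+k$, let $Y'_k=Q_j(G_i)$ in the current state. Until it switches permanently to an index policy, $g'$ acts as follows.

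1. It makes an *emergency switch* if the state of $j$ is not regular for $G_i$, or $Y'_k>\eta^{-2}\theta_ue^{-\xi a^2k/2}$, or $k=T$.
2. Otherwise it tosses a coin with heads probability $\xi$. On tails, it uses $i$.
3. On heads, it uses $j$ if $Y'_k\ge C_1\varepsilon L$, and makes an *ordinary switch* if not.

By Lemma 7(ii), the uses of $j$ have zero inefficiency. By Lemmas 2 and 7(i), a use of $i$ has inefficiency at most $CY'_k$. Rule 1 then bounds the total inefficiency of $g'$ from $u$ on by $C\theta_u$. To obtain (5) from (1), it remains to show that $g'$ is an ICRP.

Let $A_k$ be the sum of the lengths $|J_i|$ over the uses of $i$ in periods $u,\dots,u+k-1$. Condition on the history up to $u$ and on the whole outcome sequence of $i$. By Lemma 3(i), a use of $i$ multiplies $Y'$ by at most $e^{\Gamma L|J_i|/a}$. By Lemma 3(iv), a use of $j$ multiplies $\sqrt{Y'}$ in expectation by at most $\chi$. Hence
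$$\sqrt{Y'_k}\;e^{-\Gamma LA_k/(2a)}\,(1-\xi a^2/2)^{-k}\,\mathbf 1\{\text{no switch before }u+k\}$$
is a nonnegative supermartingale. With probability at least $1-\eta$, it never exceeds $\sqrt{Y_u}/\eta$.

If, in addition, the starting count of $i$ is smooth and $Y_u\le\theta_u$, our choice of $\beta$ ensures that the second condition in rule 1 is never triggered. On $\mathcal E$, the first is never triggered either. For large $R$, the threshold in rule 1 is below $C_1\varepsilon L$ for all $k\ge T/2$. Reaching $k=T$ then requires tails in all those periods, which has probability at most $\eta$ for $\delta$ near one. Altogether,
$$P(\mathcal E^c\text{ or an emergency switch})\le3\eta+\eta+7\eta+\eta+\eta=13\eta.$$

Outside this event, a mistake at $t\ge u$ arises in one of three ways: the coin shows heads at $t$; an ordinary switch occurred at some $t-k$, $k\ge1$, and $w$ has been used ever since; or the mistake is fresh. An ordinary switch at any given date has probability at most $\xi$. By Lemma 7(iv) and the choice of $\xi$, the first two cases together have probability at most $\eta$. The third has probability at most $\eta$ by (4).

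The mistake probability is thus at most $15\eta<\gamma_*$. By Lemma 4(i), $g'$ is an ICRP, and (5) follows.

*Step 5: A lower bound on the current inefficiency.* We claim that, if $t$ is good and $\theta_t>C_2\varepsilon L$, then under $g$,
$$E\Delta_t\ge cR^{-1/2}\theta_t. \tag{6}$$

With probability at least $7\eta-3\eta-2\eta-\eta=\eta$, the event $\mathcal E$ occurs, $g$ uses $b$ at a smooth count, and $Y_t\ge\theta_t$. Smoothness gives $G_b^+-G_b\le1/L$. So the state of $w$ is regular for $G_b^+$, and Lemma 3(i) gives
$$Q_w(G_b^+)\ge e^{-\Gamma/a}\theta_t\ge C_1\varepsilon L.$$
Lemmas 2 and 7(ii) yield $\Delta_t\ge c(G_b-r_b)\theta_t$.

Provider $b$ has $r_b\in[3a,1-3a]$ and $\nu\le3T$. Put $z=\sqrt{aL/(30T)}$, which is at most $a$ for large $R$. Lemma 3(i) gives
$$h_b(r_b+z)\ge\frac{6a^2e^{-L/10}}{(3T+1)^2}\ge\varepsilon^{1/5}$$
for $\delta$ near one. By Lemma 3(iii), $G_b-r_b>z\ge cR^{-1/2}$. This proves (6).

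*Step 6: Settling.* Suppose that $\theta_t>C_2\varepsilon L$ in every good period. Since $\delta^T\ge1/2$, (5) and (6) give, for every good $u$,
$$\sum_{\text{good }t\ge u}\theta_t\le C\sqrt R\,\theta_u.$$
So $\theta$ falls to at most half its value within every $C\sqrt R$ good periods. After $\lceil2L\rceil$ halvings it is below $\varepsilon$, which contradicts the supposition. These halvings require at most $C\sqrt R\,L$ good periods, and at least $(R-C)L$ are available. For large $R$, some good $\sigma$ therefore has $\theta_\sigma\le C_2\varepsilon L$.

Under $g[\sigma]$, a mistake at $t\ge\sigma+M$ is either fresh or follows uninterrupted use of $w$ since $\sigma$. By Lemma 7(iv), the choice of $M$, and (4), its probability is at most $3\eta+7\eta+\eta+\eta=12\eta$. Thus $I_t(g[\sigma])\ge8\eta$ for $t\ge\sigma+M$.

Because $\sigma$ is good, $g$ has positive slack in periods $\sigma,\dots,\sigma+M$. By Lemma 1, it settles by $\sigma\le2T$. The bound $8\eta$ then applies to $g$ itself. ∎

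**Proof of Proposition 2.** Fix $0<\alpha<\min\{1/4,|\kappa|/3\}$. We first show that there is $c_0>0$ such that, for $\delta$ near one and $\nu\le c_0L$,
$$\varepsilon^{(1+\alpha)/(f+1)}\le1-G\le\varepsilon^{(1-\alpha)/(f+2)}. \tag{7}$$

For the lower bound, let $v=1-G$. Lemma 3(i)–(ii) gives $f/\nu-v\le H2^\nu v^{f+1}$. So either $v^{f+1}\ge\varepsilon4^{-\nu}\ge\varepsilon^{1+\alpha}$, or
$$v\ge\frac f{2\nu}\ge e^{-2\nu/f}\ge\varepsilon^{1/(f+1)}.$$
In each case, the last inequality holds for small $c_0$.

For the upper bound, let $v=\varepsilon^{(1-\alpha)/(f+2)}$ and $m=\lceil8f/v\rceil$. Use the provider $m$ times, and continue forever if its posterior mean is at least $1-v/2$. The term $b_{s-1}$ in the proof of Lemma 3 shows that $P(1-p\le v/4)\ge4^{-\nu}v^f$. On that event, Markov's inequality gives at most $3mv/8$ failures with probability at least $1/3$, in which case the rule continues. Since $\delta^m\ge1/2$,
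$$\phi(1-v)\ge-9f/v+H4^{-\nu}v^{f+1}/12.$$
This is positive when $\varepsilon^{-\alpha}>108\,\nu4^\nu$, which holds for small $c_0$. This proves (7).

Let $T=\lfloor c_0L/2\rfloor$, and suppose that an ICRP settles by a period $\sigma\le\alpha T$. By (7), in periods $\sigma,\dots,T$ it uses $i$ rather than $j$ only if $f^i+1\le(1+3\alpha)(f^j+2)$. At the end of period $T$, therefore,
$$|f^A-f^B|\le3\alpha T+O(1).$$

Let $n_i$ be the counts at that time. Given the qualities, $f^i-f^i_1-q_in_i$ is the terminal value of a martingale, with mean zero and variance at most $T$. Hence
$$E|q_An_A-q_Bn_B|\le3\alpha T+O(\sqrt T).$$
Since $(q_A+q_B)n_B=q_AT-(q_An_A-q_Bn_B)$ and $|q_A-q_B|\le q_A+q_B$, we obtain
$$\sum_{t\le T}E[(p_B-p_A)\mathbf 1\{y_t=B\}]=E[(q_A-q_B)n_B]\le(\kappa+3\alpha)T+O(\sqrt T).$$
This is negative for $\delta$ near one, contradicting incentive compatibility. ∎

**Proof of Proposition 3.** By Lemma 6, take $\delta$ near one. Let $\eta=\gamma_*/4$, and take $W$ from Lemma 5(ii). Fix $\sigma\le H/2$ and $t\ge\max\{\sigma+W,\,4W\}$.

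Suppose that $g[\sigma]$ makes at most $W$ mistakes in total, one of them at $t$. The last previous use of the best provider $i$ occurred in a period $v\ge t-W\ge\sigma$, at a count $n\in[t-2W-1,\,t-2]$. In period $v+1$, some $j\ne i$ was used at a count $m<W$. The index rule gives
$$G_i(n)\ge G_j(m)\ge G_i(n+1),$$
so $G_j(m)\in J_i(n)$. By independence, Lemma 3(v) and a union bound over $i,j,m,n$,
$$P(\text{mistake at }t)\le\eta+\frac{4\mu K^2W^2}{t-2W}.$$
Thus there is $T_1=O(L^2)$ such that $I_t(g[\sigma])\ge\gamma_*/2$ whenever $T_1\le\sigma\le H/2$ and $t\ge\sigma+W$.

Consider $\lfloor W/\eta\rfloor+1$ consecutive blocks of length $W$ starting at $T_1$. They end before $\lfloor H/2\rfloor$ when $\delta$ is near one. By Lemmas 5(ii) and 4(i), $g$ has slack at least $\gamma_*/2$ throughout one of them. Lemma 1 shows that $g$ settles by the start $\sigma=O(L^2)$ of this block, and its slack is at least $\gamma_*/2$ from then on. By the same two lemmas, at most $W/\eta=O(L)$ earlier periods have smaller slack. ∎

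**Proof of Proposition 4.** Feasible points of the program are the state-action probabilities of policies that are incentive compatible in the first $\bar T$ periods. If such a policy continues with an index policy, its objective value equals its loss in (1).

Let $g$ be an optimal ICRP. It settles by $\bar T$, so it induces a feasible point with objective value $\pi^*-\pi(g)$. Let $g'$ implement an optimal solution and then follow any index policy. Then $\pi(g')\ge\pi(g)$.

Let $g_\alpha$ select $g'$ at the outset with probability $\alpha$, and $g$ otherwise. Every $g_\alpha$ satisfies the first $\bar T$ constraints and has payoff at least $\pi(g)$. If $g_\alpha$ is an ICRP, it is therefore optimal, and by Proposition 1 or 3 its slack after $\bar T$ is at least $\gamma$. Slack is $2$-Lipschitz in $\alpha$, so $g_{\alpha'}$ is also an ICRP for every $\alpha'\in[\alpha,\min\{1,\alpha+\gamma/2\}]$.

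Starting from $\alpha=0$, finitely many such steps show that $g'$ is an optimal ICRP. The value of the program is thus $\pi^*-\pi(g)$, which proves the converse. By Lemma 2, this value is zero exactly when some index policy satisfies the first $\bar T$ constraints. ∎

## References

Chakarov, D., L. Cohen, N. Srebro. 2026. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.

Che, Y.-K., J. Hörner. 2018. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* **133**(2) 871–925.

Cohen, L., Y. Mansour. 2019. Optimal algorithm for Bayesian incentive-compatible exploration. *ACM Conference on Economics and Computation*. arXiv:1810.10304.

Fudenberg, D., K. He. 2026. Patient learning in endogenous environments. arXiv:2611.37896.

Gittins, J., K. Glazebrook, R. Weber. 2011. *Multi-armed Bandit Allocation Indices*. John Wiley & Sons.

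Kelly, F. P. 1981. Multi-armed bandits with discount factor near one: The Bernoulli case. *Annals of Statistics* **9**(5) 987–1001.

Kremer, I., Y. Mansour, M. Perry. 2014. Implementing the "wisdom of the crowd." *Journal of Political Economy* **122**(5) 988–1012.

Lyu, C. Information design for social learning on a recommendation platform. Working paper.

Mansour, Y., A. Slivkins, V. Syrgkanis. 2020. Bayesian incentive-compatible bandit exploration. *Operations Research* **68**(4) 1132–1161.

Papanastasiou, Y., K. Bimpikis, N. Savva. 2018. Crowdsourcing exploration. *Management Science* **64**(4) 1727–1746.

Ramalingam, R., O. Bastani, A. Roth. 2026. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465.

Russo, D. 2021. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research* **69**(1) 273–278.

Sellke, M., A. Slivkins. 2021. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *ACM Conference on Economics and Computation*. arXiv:2002.00558.

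Whittle, P. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* **42**(2) 143–149.
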